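# A short proof of exact recovery under fairness constraints in structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bello and Honorio (2020) bounded the probability that a semidefinite program with statistical parity constraints recovers a binary labeling from noisy edge observations. Their argument combines a dual certificate, an eigenvalue perturbation lemma, Weyl's inequality and two applications of the matrix Bernstein inequality. We give a short, self-contained proof that uses none of these. Markov's inequality, applied to one trace exponential, bounds the probability of error by $n(4p(1-p))^{\mu/4}$. Here $n$ is the number of nodes, $p$ is the edge noise, and $\mu$ is the least Laplacian energy of a direction allowed by the constraints. Their bound follows by an elementary comparison, with the same constants. The printed statement of their theorem omits a factor $1-2p$ and a sign change of the Fiedler vector, and we show that it is false without either one. We prove it with both restored, which is the statement their argument establishes.

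## 1 Introduction

In structured prediction, many labels are inferred jointly from local evidence. In the model of Globerson et al. [8], each node of a known graph has a hidden binary label, and each edge reports, with noise, whether its endpoints agree. The task of exact inference is to recover every label.

Abbe et al. [1] showed that a semidefinite program (SDP) achieves this when a certain signed Laplacian is positive definite on the orthogonal complement of the true labeling. Bello and Honorio [3] bounded the probability of this event on general graphs in terms of the Cheeger constant. In [4] they added statistical parity constraints and quantified the gain through a new eigenvalue perturbation lemma. These analyses split a dual certificate into its mean and its fluctuation, and control the latter by the matrix Bernstein inequality [12], which rests on Lieb's concavity theorem [9]. Later work on sum-of-squares relaxations [5] and spectral methods [13] uses a similar split, without parity constraints. We know of no proof of the main theorem of [4] other than the original one.

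**Contributions.** We shorten that proof in two ways.

1. The parity constraints confine every feasible matrix to a subspace. Working in this subspace makes the dual problem and the perturbation lemma unnecessary.
2. We do not separate mean from fluctuation. Instead, we weight each edge by a log-likelihood ratio. Each edge contributes a rank-one matrix, so the required trace inequality follows by differentiating twice.

The result is Theorem 1, which is stronger than the bound of [4] and does not involve the maximum degree. Theorem 2 is the main theorem of [4], with two corrections to its statement. Section 4.1 shows that both are necessary.

The general techniques are not new. The signed Laplacian criterion is from [1], and the restriction to a subspace is a simple case of facial reduction [6]. The trace exponential method is due to Ahlswede and Winter [2]. We use it in the form developed by Oliveira [11] and Tropp [12].

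## 2 Notation and problem formulation

We write $\lambda_1(\mathbf A)\le\dots\le\lambda_n(\mathbf A)$ for the eigenvalues of a symmetric matrix, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{Tr}(\mathbf A\mathbf B)$. The standard basis vectors are $\mathbf e_u$, and $\circ$ is the entrywise product.

**Statistical parity.** Given attributes $\mathbf a_1,\dots,\mathbf a_k\in\mathbb R^n$, a labeling $\mathbf y\in\{\pm1\}^n$ is *fair* if it is orthogonal to every $\mathbf a_i$.

**Problem definition.** Let $G=(V,E)$ be a connected graph with $n\ge3$ nodes and maximum degree $d$, and let $\bar{\mathbf y}$ be an unknown fair labeling. Fix $p\in(0,1/2)$ and put $\delta=1-2p$. Each edge $e=\{u,v\}$ carries an independent sign $z_e$, equal to $-1$ with probability $p$. We observe the symmetric matrix $\mathbf X$ with $X_{u,v}=z_e\bar y_u\bar y_v$ on edges and zeros elsewhere. The relaxation studied in [4] is

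$$
\max_{\mathbf Y}\ \langle\mathbf X,\mathbf Y\rangle
\quad\text{subject to}\quad
Y_{u,u}=1\ \ (u\in V),\qquad \mathbf a_i^\top\mathbf Y\mathbf a_i=0\ \ (i\le k),\qquad \mathbf Y\succeq0.
\tag{1}
$$

We say that (1) *succeeds* if $\bar{\mathbf y}\bar{\mathbf y}^\top$ is its unique optimum, and *fails* otherwise. On success, every column of the optimum is $\pm\bar{\mathbf y}$, so solving one SDP recovers the labeling up to sign in polynomial time. The model also has node observations, but [4] uses them only to choose the global sign, and they do not enter its theorem.

## 3 Exact recovery of labels under statistical parity constraints

We begin with the only probabilistic tool that we need.

**Lemma 1.** *Let $\mathbf u_1,\dots,\mathbf u_m\in\mathbb R^n$ be unit vectors, and let $r_1,\dots,r_m$ be independent positive random variables with mean $1$. Then*

$$
\mathbb E\operatorname{Tr}\exp\Big(\sum_{j}(\log r_j)\,\mathbf u_j\mathbf u_j^\top\Big)\le n .
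$$

*Proof.* Fix a symmetric $\mathbf A$ and a unit vector $\mathbf u$. Put $\mathbf B=\mathbf A+t\,\mathbf u\mathbf u^\top$ and $f(t)=\operatorname{Tr}e^{\mathbf B}$. The usual derivative formula $\frac{d}{dt}e^{\mathbf B}=\int_0^1e^{s\mathbf B}\mathbf u\mathbf u^\top e^{(1-s)\mathbf B}\,ds$ gives

$$
f'(t)=\mathbf u^\top e^{\mathbf B}\mathbf u,
\qquad
f''(t)=\int_0^1(\mathbf u^\top e^{s\mathbf B}\mathbf u)\,(\mathbf u^\top e^{(1-s)\mathbf B}\mathbf u)\,ds .
$$

In an eigenbasis of $\mathbf B$, Jensen's inequality gives $\mathbf u^\top e^{s\mathbf B}\mathbf u\le(\mathbf u^\top e^{\mathbf B}\mathbf u)^s$ for $s\in[0,1]$. Hence $f''\le f'$, which says that $r\mapsto f(\log r)$ is concave. So $\mathbb E f(\log r)\le f(0)$ whenever $\mathbb E r=1$.

Conditioning on the other variables, we can therefore delete the terms of the sum one at a time without decreasing the expectation. What remains is $\operatorname{Tr}e^{\mathbf 0}=n$. ∎

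**Remark 1.** Lemma 1 is a special case of [12, Lemma 3.4], and the concavity above is the rank-one case of Lieb's theorem. The proof shows that this case needs only calculus.

Let $\mathbf L_G$ be the Laplacian of $G$. For each edge $e=\{u,v\}$, oriented arbitrarily, put $\mathbf b_e=\bar y_u\mathbf e_u-\bar y_v\mathbf e_v$. Then $\|\mathbf b_e\|^2=2$, $\mathbf b_e\perp\bar{\mathbf y}$, and

$$
\bar{\mathbf L}:=\sum_{e}\mathbf b_e\mathbf b_e^\top=\operatorname{diag}(\bar{\mathbf y})\,\mathbf L_G\operatorname{diag}(\bar{\mathbf y}).
$$

**Definition 1 (Constrained connectivity).** Let $W=\{\bar{\mathbf y},\mathbf a_1,\dots,\mathbf a_k\}^\perp$. We define $\mu$ as the minimum of $\mathbf x^\top\bar{\mathbf L}\mathbf x$ over unit vectors $\mathbf x\in W$.

If $W=\{\mathbf 0\}$, the first half of the next proof shows that (1) never fails. We therefore assume $W\ne\{\mathbf 0\}$.

**Theorem 1.** *Problem (1) fails with probability at most*

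$$
n\,\big(4p(1-p)\big)^{\mu/4}\ \le\ n\,e^{-\delta^2\mu/4}.
$$

*Proof.* Let $\mathbf M=\sum_e z_e\mathbf b_e\mathbf b_e^\top$. If (1) fails, some feasible $\mathbf Y\neq\bar{\mathbf y}\bar{\mathbf y}^\top$ satisfies

$$
0\ \ge\ \langle\mathbf X,\bar{\mathbf y}\bar{\mathbf y}^\top-\mathbf Y\rangle
=\sum_{e=\{u,v\}}z_e\,(2-2\bar y_u\bar y_vY_{u,v})
=\langle\mathbf M,\mathbf Y\rangle .
$$

Write $\mathbf Y=\sum_j\mathbf w_j\mathbf w_j^\top$. The parity constraints force $\mathbf w_j\perp\mathbf a_i$, so the projection $\mathbf x_j$ of $\mathbf w_j$ onto $\bar{\mathbf y}^\perp$ lies in $W$. The $\mathbf x_j$ are not all zero, because no other multiple of $\bar{\mathbf y}\bar{\mathbf y}^\top$ has unit diagonal. Since $\mathbf M\bar{\mathbf y}=\mathbf 0$, we have $\sum_j\mathbf x_j^\top\mathbf M\mathbf x_j=\langle\mathbf M,\mathbf Y\rangle\le0$. Thus failure yields a unit vector $\mathbf x\in W$ with $\mathbf x^\top\mathbf M\mathbf x\le0$.

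Now let $r_e=\frac1{2(1-p)}$ if $z_e=1$, and $r_e=\frac1{2p}$ if $z_e=-1$. Then $\mathbb E r_e=1$ and $\frac12\log r_e=\gamma-\theta z_e$, where

$$
\gamma=\frac14\log\frac1{4p(1-p)}>0,\qquad \theta=\frac14\log\frac{1-p}{p}>0 .
$$

Lemma 1, applied to the vectors $\mathbf b_e/\sqrt2$, gives $\mathbb E\operatorname{Tr}e^{\gamma\bar{\mathbf L}-\theta\mathbf M}\le n$. On failure, $\mathbf x^\top(\gamma\bar{\mathbf L}-\theta\mathbf M)\mathbf x\ge\gamma\mu$, so this trace is at least $e^{\gamma\mu}$. By Markov's inequality, failure has probability at most $ne^{-\gamma\mu}=n(4p(1-p))^{\mu/4}$. Finally, $4p(1-p)=1-\delta^2\le e^{-\delta^2}$. ∎

It remains to express this in the parameters of [4]. Write $\lambda_j=\lambda_j(\mathbf L_G)$ and $\Delta=\lambda_3-\lambda_2$. Let $\boldsymbol\pi_2$ be a unit eigenvector of $\mathbf L_G$ for $\lambda_2$, that is, a Fiedler vector. The corresponding eigenvector of $\bar{\mathbf L}$ is $\bar{\boldsymbol\pi}_2=\bar{\mathbf y}\circ\boldsymbol\pi_2$.

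**Definition 2 (Edge expansion).** The Cheeger constant $\phi_G$ is the minimum of $|E(S,V\setminus S)|/|S|$ over nonempty sets $S$ of at most $n/2$ nodes.

Cheeger's inequality [7, 10] states that $\lambda_2\ge\phi_G^2/(2d)$. For completeness, we recall its standard proof. Let $\mathbf h$ be the positive part of $\pm\boldsymbol\pi_2$, with the sign chosen so that its support has at most $n/2$ nodes. Comparing edge by edge gives $\mathbf h^\top\mathbf L_G\mathbf h\le\mathbf h^\top\mathbf L_G(\pm\boldsymbol\pi_2)=\lambda_2\|\mathbf h\|^2$. Integrating over the level sets $\{u:h_u^2>t\}$ and applying Cauchy–Schwarz gives

$$
\phi_G\|\mathbf h\|^2\le\sum_{\{u,v\}\in E}|h_u-h_v|\,(h_u+h_v)\le\sqrt{2d\lambda_2}\,\|\mathbf h\|^2 .
$$

Next, let $\mathbf N=\sum_i\mathbf a_i\mathbf a_i^\top$ have unit eigenvectors $\mathbf v_i$ for the eigenvalues $\lambda_i(\mathbf N)$, and put $\alpha_i=n\lambda_i(\mathbf N)$. For $D\ge0$ and a unit vector $\boldsymbol\psi$, define

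$$
\epsilon_1(D,\boldsymbol\psi)=\max_{i>n-k}\left(\frac{\alpha_i+D}{2}-\sqrt{\Big(\frac{\alpha_i+D}{2}\Big)^2-\alpha_iD\,(\mathbf v_i^\top\boldsymbol\psi)^2}\right).
\tag{2}
$$

The following is the main theorem of [4]. Its printed version has $\epsilon_1(\Delta,\boldsymbol\pi_2)$ in place of $\epsilon_1(\delta\Delta,\bar{\boldsymbol\pi}_2)$; see Section 4.1.

**Theorem 2 (Theorem 1 in [4], corrected).** *Let*

$$
\epsilon_1=\epsilon_1(\delta\Delta,\bar{\boldsymbol\pi}_2),\qquad
\epsilon_2=\delta\,\frac{\phi_G^2}{4d},\qquad
\sigma^2=4p(1-p)d,\qquad R=2(1-p).
$$

*Then problem (1) succeeds with probability at least*

$$
1-2n\exp\left(\frac{-3(\epsilon_1+\epsilon_2)^2}{24\sigma^2+8R(\epsilon_1+\epsilon_2)}\right).
$$

*Proof.* We first show that $\epsilon_1+\epsilon_2\le\delta\mu$. Let the unit vector $\mathbf x\in W$ attain $\mu$. Since $\mathbf x\perp\bar{\mathbf y}$, expanding it in an eigenbasis of $\bar{\mathbf L}$ gives

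$$
\mu\ge\lambda_2+\Delta\big(1-(\mathbf x^\top\bar{\boldsymbol\pi}_2)^2\big).
$$

Terms of (2) with $\alpha_i=0$ vanish. If $\alpha_i>0$, then $\mathbf v_i$ lies in the span of the attributes, so $\mathbf v_i\perp\mathbf x$ and $c_i:=(\mathbf v_i^\top\bar{\boldsymbol\pi}_2)^2\le1-(\mathbf x^\top\bar{\boldsymbol\pi}_2)^2$. The $i$-th term of (2) is the smaller root of $t^2-(\alpha_i+D)t+\alpha_iDc_i$. At $t=Dc_i$ this polynomial equals $D^2c_i(c_i-1)\le0$, so that root is at most $Dc_i$. Taking $D=\delta\Delta$ gives $\epsilon_1\le\delta(\mu-\lambda_2)$. Cheeger's inequality gives $\epsilon_2\le\delta\lambda_2$, and the claim follows.

Next, $\mu\le\sum_{\{u,v\}\in E}2(x_u^2+x_v^2)\le2d$, so $\sigma^2\ge2p(1-p)\mu$. For every $\epsilon\in[0,\delta\mu]$, monotonicity in $\epsilon$ then gives

$$
\frac{3\epsilon^2}{24\sigma^2+8R\epsilon}
\le\frac{3\delta^2\mu}{48p(1-p)+16(1-p)(1-2p)}
=\frac{3\delta^2\mu}{16(1-p^2)}
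\le\frac{\delta^2\mu}{4}.
\tag{3}
$$

Theorem 1 now yields the result, even with $n$ in place of $2n$. ∎

## 4 Discussion

The proof in [4] uses the dual certificate $\boldsymbol\Lambda=\mathbf M+n\mathbf N$, and it turns a lower bound $\epsilon$ on $\lambda_2(\mathbb E\boldsymbol\Lambda)$ into a bound on the probability of error. The matrix $\mathbb E\boldsymbol\Lambda=\delta\bar{\mathbf L}+n\mathbf N$ is positive semidefinite and annihilates $\bar{\mathbf y}$. On $W$ it has the same quadratic form as $\delta\bar{\mathbf L}$. Hence $\lambda_2(\mathbb E\boldsymbol\Lambda)\le\delta\mu$.

By (3), Theorem 1 therefore implies the bound obtained from any valid choice of $\epsilon$ in that argument. In particular, it gives the printed bound on every instance where the printed $\epsilon_1+\epsilon_2$ is indeed at most $\lambda_2(\mathbb E\boldsymbol\Lambda)$.

### 4.1 On the printed form of the theorem

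The perturbation lemma of [4] is applied there to $\mathbb E\mathbf M=\delta\bar{\mathbf L}$. This matrix has gap $\delta\Delta$ and second eigenvector $\bar{\boldsymbol\pi}_2$, so the lemma yields the $\epsilon_1$ of Theorem 2. The printed statement substitutes the gap and eigenvector of $\mathbf L_G$. The following proposition, which is not needed for the proofs above, shows that neither substitution is valid.

**Proposition 1.** *Theorem 2 becomes false if $\epsilon_1$ is replaced by the printed value $\epsilon_1(\Delta,\boldsymbol\pi_2)$, by $\epsilon_1(\delta\Delta,\boldsymbol\pi_2)$, or by $\epsilon_1(\Delta,\bar{\boldsymbol\pi}_2)$.*

*Proof.* Let $m\ge4$ be even, and let $G$ consist of two copies of $K_m$ joined by one edge, the bridge. Then $n=2m$ and $d=m$. Take a single attribute $\mathbf a$, equal to $+1$ on one clique and $-1$ on the other. Thus $\alpha_n=n^2$ and $\mathbf v_n=\mathbf a/\sqrt n$.

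Adding the bridge cannot lower a Laplacian eigenvalue, so $\lambda_3\ge m$. Also, $\mathbf v_n\perp\mathbf 1$ and $\mathbf v_n^\top\mathbf L_G\mathbf v_n=2/m$. It follows that $\lambda_2\le2/m$ and $m-1\le\Delta\le2m$. It also follows that $c=(\mathbf v_n^\top\boldsymbol\pi_2)^2$ satisfies $m(1-c)\le2/m$, so $c\ge7/8$.

The smaller of two nonnegative roots is at least their product divided by their sum. For $0\le D\le2m$, this gives

$$
\epsilon_1(D,\boldsymbol\pi_2)\ge\frac{n^2Dc}{n^2+D}\ge\frac D2 .
$$

Since $\sigma^2\le m$ and $R\le2$, the theorem with $\epsilon_1(D,\boldsymbol\pi_2)$ would bound the probability of failure by

$$
4m\exp\left(-\frac{3D^2}{160\,m}\right).
\tag{4}
$$

*The signs are needed.* Fix any $p$, and let $\bar{\mathbf y}$ sum to zero on each clique. Both $\bar{\mathbf y}$ and $\bar{\mathbf y}\circ\mathbf a$ are fair, and their edge products differ only on the bridge. When the bridge is corrupted, the second labeling has the strictly larger score. So (1) fails with probability at least $p$. However, (4) tends to $0$ as $m\to\infty$, both for $D=\Delta$ and for $D=\delta\Delta$.

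*The factor $\delta$ is needed.* Let $\bar{\mathbf y}=\mathbf 1$, so that $\bar{\boldsymbol\pi}_2=\boldsymbol\pi_2$, and take $D=\Delta$. Then (4) does not depend on $p$, and we fix $m$ so that it is below $1/4$. Negate the bridge endpoint in one clique, and a node other than the bridge endpoint in the second clique. The resulting labeling is fair and cuts $2m-1$ edges. It strictly beats $\bar{\mathbf y}$ when a majority of these edges are corrupted. The probability of this event tends to $1/2$ as $p\to1/2$. ∎

Rounding the SDP solution cannot rescue the printed statement. In the first example, the laws of $\mathbf X$ under $\bar{\mathbf y}$ and $\bar{\mathbf y}\circ\mathbf a$ are at total variation distance $1-2p$. Every estimator based on $\mathbf X$ therefore errs with probability at least $p$ on one of them.

## 5 Concluding remarks

In this proof, the parity constraints have a single effect: they remove directions in which a competing solution could differ from the truth. This replaces the algebraic connectivity $\lambda_2$ by $\mu\ge\lambda_2$, and exact recovery holds with high probability once $(1-2p)^2\mu\ge(4+\eta)\log n$ for a fixed $\eta>0$. Unlike $\epsilon_1$, the quantity $\mu$ depends on the attributes only through their span, as does the feasible set of (1). Taking $k=0$ gives an equally short proof of the unconstrained guarantee in [3, Theorem 2].
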